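\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A square-root law for noise amplification in data assimilation\\ for Fourier-Galerkin Navier-Stokes models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the best state estimator amplifies small bounded noise when a dissipative bilinear system, such as the Fourier-Galerkin (FG) model of the 2D Navier-Stokes equations, is observed continuously by $m$ linear sensors. Consider a Lyapunov regular trajectory whose positive exponents sum to $\Lambda$. Suppose that the flow and the sensors are analytic in time, with suitable bounds, in a strip of half-width $\tau$. Then the root mean square over time of the logarithm of the amplification is at least $\sqrt{2\pi\tau\Lambda/m}$, to leading order. This covers every constant observation matrix. Conversely, a weak random analytic modulation of any given sensors attains this value to leading order, provided the value is large compared with the logarithm of the dimension and the forcing error is of smaller order than the noise. Constant sensors attain it for an enlarged bilinear system. For the laminar Kolmogorov flow with wave number $d$ and a fixed, large enough local Reynolds number, the value is of order $d/\sqrt m$.
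\end{abstract}

\section{Introduction}
Data assimilation reconstructs the state of a physical model from incomplete and noisy measurements. In the deterministic approach the errors are only known to be bounded. The data then confine the state to a reachability set, and the radius of this set is the smallest error that a filter can guarantee. A basic design question is how many sensors are needed to keep this radius comparable to the noise.

Frank, Tchrakian and Zhuk \cite{FTZ} studied this problem for the FG model of the 2D Navier-Stokes equations with continuous observations. Their sufficient condition is a matrix inequality imposed at every instant. It fails in their own experiment, where the filter nevertheless converges with 81 of 1681 modes observed. They asked how such conditions relate to Lyapunov exponents, and whether long-term averages can replace the pointwise inequality.

The literature suggests two very different answers. Under the detectability notion of \cite{FZ}, one needs at least as many sensors as there are nonnegative exponents. This agrees with the collapse of the Kalman covariance onto the unstable-neutral subspace \cite{Bocquet}. On the other hand, embedding theorems show that one generic observable can determine the state \cite{SYC,KKZ}, but they do not say what this costs in accuracy.

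In this paper we compute the cost. Let $\Lambda$ be the sum of the positive Lyapunov exponents of a regular trajectory. Let $\tau$ be a time scale on which the flow is analytic and perturbations grow by a bounded factor (Assumption~\ref{a:tau}). The $m$ sensors may be constant, or may vary analytically on the same scale. We show that, as the noise tends to zero, the best sensors and the best filter give
\begin{equation}\label{eq:law}
\log\frac{\text{guaranteed error}}{\text{noise level}}\;\approx\;\ell:=\sqrt{\frac{2\pi\tau\Lambda}{m}}
\end{equation}
in the sense of a long-term root mean square. The lower bound (Theorem~\ref{t:lower}) holds for all such sensors, even with a perfect model, and its error terms do not involve the dimension $N$. The upper bound (Theorem~\ref{t:upper}) uses modulated sensors and a forcing error of smaller order than the noise. The two bounds agree to leading order when $\ell$ is large compared with $\log N$ and with the logarithm of the transient growth constant. Thus an amplification $\gamma$ requires about $2\pi\tau\Lambda/\log^2\gamma$ sensors. Within the class of bilinear systems, neither the square root nor the constant $2\pi$ can be improved for constant sensors (Theorem~\ref{t:const}). For constant sensors in the FG model itself we prove the lower bound only.

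The mechanism is a balance of volumes. The flow expands the reachability set along the unstable directions at the logarithmic rate $\Lambda$. If the error is $e^r$ times the noise, then by analyticity the unexplained part of an output has amplitude at most $e^{r-\tau|\xi|}$ at frequency $\xi$, in units of the noise. Each sensor can therefore shrink the set at a rate of at most $\frac1{2\pi}\int(r-\tau|\xi|)^+d\xi=r^2/(2\pi\tau)$. Equating the two rates gives \eqref{eq:law}. The main difficulty is to attain this rate using past data only, for all $r$ at once, with a sensor that is designed without knowledge of the flow.

To our knowledge both halves of \eqref{eq:law} are new. Noise amplification in delay reconstructions was studied by scaling arguments in \cite{CEFG}. Data-rate theorems \cite{MP,Kawan,Li} bound the information rate that an estimator needs in terms of entropy or of the unstable spectrum. They do not determine the rate that a continuous output with bounded noise can carry. For time-invariant linear systems, the small eigenvalues of Gramians are known to decay rapidly with the ratio of the dimension to $m$ \cite{PZB,BT}; these arguments need constant coefficients. The minimax radius of a continuous record is compared with that of finitely many samples in \cite{Baranowski}, and filter errors are related to the Lyapunov spectrum in \cite{CCL}. Globally convergent observers for the Navier-Stokes equations with sufficiently many sensors are given in \cite{AOT,ZZF}.

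We borrow several classical tools. The squared logarithm in the metric entropy of analytic functions, and its link with condenser capacity, go back to Kolmogorov, Tikhomirov and Erokhin; see \cite{KT}. Conformal maps of Bernstein ellipses are used as in \cite{HT}. Our sensor is a random code in the spirit of Shannon, built from the Takenaka-Malmquist functions of a strip. Cauchy determinants were used for small ball estimates in \cite{AGKLS}.

\section{Mathematical preliminaries}

\paragraph{Notation} We write $|\cdot|$ for the Euclidean, Hermitian or Frobenius norm, and $\|\cdot\|$ for the operator norm. Set $x^+=\max(x,0)$, $\log^+x=(\log x)^+$ and $\Sigma_\tau=\{z\in\mathbb C:|\Im z|<\tau\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. The constant $C_*$ may depend on the system, the trajectory, the sensor and a fixed time, but not on the size of the errors.

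\paragraph{Bilinear systems} Let $N\ge2$ and consider
\begin{equation}\label{eq:state}
\dot\omega=B(\omega)\omega+A\omega+f(t),\qquad \omega(t)\in\R^N .
\end{equation}
Here $B$ is linear with skew-symmetric values, $A$ is symmetric and negative definite, and the known forcing $f$ is bounded and continuous. We fix a bounded solution $\omega:\R\to\R^N$, the reference trajectory. Its tangent equation is
\begin{equation}\label{eq:tangent}
\dot v=J(t)v,\qquad J(t)v:=B(\omega(t))v+B(v)\omega(t)+Av .
\end{equation}
Let $\tilde\omega$ solve \eqref{eq:state} with $f$ replaced by $f+g$, where $g$ is measurable and $|g|\le\delta\le1$. By the energy estimate, $\tilde\omega$ exists for all later times. If it is bounded on $(-\infty,t]$, then $|\tilde\omega|\le\rho_0$ there, with $\rho_0$ depending only on $A$ and $f$. The difference $w=\tilde\omega-\omega$ satisfies
\begin{equation}\label{eq:diff}
\dot w=Jw+B(w)w+g,\qquad \tfrac{d}{dt}|w|\le C_*|w|+\delta .
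\end{equation}
The inequality uses skew-symmetry, as in \cite{FTZ}.

\begin{assumption}[Time scale]\label{a:tau}
There are $\tau>0$ and $M\ge1$ such that $\omega$ extends holomorphically to $\Sigma_\tau$, and every solution of \eqref{eq:tangent} satisfies
\begin{equation}\label{eq:growth}
|v(z)|\le Me^{(\Re z-s)/\tau}|v(s)|\qquad\text{for } z\in\Sigma_\tau\text{ and real } s\le\Re z-|\Im z| .
\end{equation}
\end{assumption}

\begin{assumption}[Lyapunov regularity]\label{a:reg}
There are numbers $\lambda_1\ge\dots\ge\lambda_N$ and a basis $v_1,\dots,v_N$ of real solutions of \eqref{eq:tangent} such that, as $t\to\pm\infty$,
\[
t^{-1}\log|v_i(t)|\to\lambda_i,\qquad t^{-1}\log|\det(v_1(t),\dots,v_N(t))|\to\lambda_1+\dots+\lambda_N .
\]
\end{assumption}

We denote by $n$ the number of positive $\lambda_i$, and set $\Lambda=\sum_i\lambda_i^+$. Assumption~\ref{a:reg} holds at every equilibrium. For constant $f$ it also holds for almost every trajectory of every invariant probability measure, by Oseledets' theorem \cite{Os}.

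\paragraph{Fourier-Galerkin model} On the torus $(\R/2\pi\mathbb Z)^2$, take the real trigonometric polynomials with zero mean and wave vectors $|k_1|,|k_2|\le k_{\max}$. Equip this space with the $L^2$ norm and let $\mathsf P$ be the orthogonal projection onto it. The FG model of the vorticity equation is \eqref{eq:state} with
\[
A=\nu\Delta,\qquad B(\omega)v=-\mathsf P(u_\omega\cdot\nabla v),\qquad u_\omega=(-\partial_y,\partial_x)\Delta^{-1}\omega .
\]
The following estimate is the standard argument for time analyticity \cite[Chapter 12]{CF}.

\begin{lemma}\label{l:FG}
In the FG model with constant $f$, every bounded trajectory satisfies Assumption~\ref{a:tau} with $M=1$ and $\tau=c(\nu+\nu^{-7}|f|^4)^{-1}$, independently of $k_{\max}$.
\end{lemma}
\begin{proof}
On the real axis $|\omega|\le\rho:=|f|/\nu$. Integration by parts and the Sobolev inequalities give, for complex $p$ and $q$,
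\[
|(B(p)q,q)|+|(B(q)p,q)|\le\big(\|u_p\|_{L^4}\|q\|_{L^4}+|p|\,\|u_q\|_{L^\infty}\big)|\nabla q|\le C|p|\,|q|^{1/2}|\nabla q|^{3/2}.
\]
Along a ray $z=s+re^{i\vartheta}$ with $s\in\R$ and $|\vartheta|\le\pi/4$, Young's inequality now yields
\[
\tfrac{d}{dr}|\omega|\le C\nu^{-3}|\omega|^5+\nu\rho,\qquad \tfrac{d}{dr}|v|\le C\nu^{-3}|\omega|^4|v| .
\]
Hence $\omega$ continues along these rays, with $|\omega|\le2\rho$, for $r\le c(\nu+\nu^{-3}\rho^4)^{-1}$. To obtain \eqref{eq:growth}, join $s$ to $z$ by a real segment followed by a ray with $|\vartheta|=\pi/4$. This path has length at most $\sqrt2(\Re z-s)$, so it suffices to decrease $c$.
\end{proof}

\section{Problem statement}
Let $1\le m\le N$. We observe
\begin{equation}\label{eq:obs}
y(t)=H(t)\omega(t)+\eta(t),\qquad |\eta(t)|\le\eps .
\end{equation}
The sensor $H$ belongs to the class $\cH$ of holomorphic maps $\Sigma_\tau\to\mathbb C^{m\times N}$ that are real on $\R$ and satisfy $\|H(z)\|\le1$. Every constant real matrix of norm at most one is in $\cH$. Some limit on time variation is necessary, since a single sensor that cycles quickly enough through the coordinates sees the whole state.

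Call $\tilde\omega$ \emph{admissible} at time $t$ if it is bounded on $(-\infty,t]$, solves \eqref{eq:state} there with a forcing error $|g|\le\delta$, and satisfies $|H(s)(\tilde\omega(s)-\omega(s))|\le\eps$ for all $s\le t$. We do not assume that $\tilde\omega$ is ever close to $\omega$. Put
\[
R(t;\eps,\delta)=\sup\{|\tilde\omega(t)-\omega(t)|:\ \tilde\omega\text{ is admissible at time }t\}.
\]
This is the minimax error up to factors of two. Indeed, the data $y=H\omega$ are explained both by $\omega$ and by each admissible $\tilde\omega$, so no filter can guarantee an error below $R(t;\eps,\delta)/2$. Conversely, for any data \eqref{eq:obs}, the whole reachability set lies within $R(t;2\eps,\delta)$ of $\omega(t)$.

Define the lower and upper \emph{noise amplifications}
\[
\Gamma^-(t)=\liminf_{\eps\downarrow0}\frac{R(t;\eps,0)}{\eps}\ \le\ \Gamma^+(t)=\lim_{\kappa\downarrow0}\,\limsup_{\eps\downarrow0}\frac{R(t;\eps,\kappa\eps)}{\eps}.
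\]
By \eqref{eq:diff}, the functions $e^{-C_*t}\Gamma^\pm(t)$ are nonincreasing, so $\Gamma^\pm$ are measurable. We use the long-term average
\[
\langle\Gamma\rangle_T=\Big(\frac1T\int_\tau^T\big(\log^+\Gamma(t)\big)^2dt\Big)^{1/2}.
\]
\textbf{The problem} is to find how small $\langle\Gamma^\pm\rangle_T$ can be made, as $T\to\infty$, by the choice of $H\in\cH$.

\section{Main results}
We first prove the lower bound and then construct sensors that attain it. Assumptions~\ref{a:tau} and~\ref{a:reg} are in force, and $\ell=\sqrt{2\pi\tau\Lambda/m}$. Rescaling time does not change $\ell$, so we take $\tau=1$ in all proofs and constructions before Section~\ref{s:kolm}.

\begin{theorem}[Lower bound]\label{t:lower}
Under Assumptions~\ref{a:tau} and~\ref{a:reg}, every $H\in\cH$ satisfies
\[
\liminf_{T\to\infty}\langle\Gamma^-\rangle_T\ \ge\ \ell-C\sqrt\ell-\log M-C .
\]
\end{theorem}
\begin{proof}
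We may assume $n\ge1$. Fix a Lebesgue measure on $E=\operatorname{span}(v_1,\dots,v_n)$ and set
\[
K_t=\{v\in E:\ |H(s)v(s)|\le1\text{ for all }s\le t\},\qquad\gamma(t)=\sup_{v\in K_t}|v(t)| .
\]
The sets $K_t$ are closed, convex, symmetric and decreasing in $t$. They have nonempty interior, because elements of $E$ are bounded on $(-\infty,t]$.

\emph{Step 1: $\Gamma^-\ge\gamma$.} We use the Lyapunov-Perron construction. Let $p_i(s)$ be the basis dual to $v_i(s)$. Cramer's rule and Assumption~\ref{a:reg} give $|p_i(s)|\le e^{-\lambda_is+o(|s|)}$. Fix $t$ and $0<\beta<\lambda_n/2$. The formula
\[
(\mathcal Gg)(s)=\sum_{i>n}v_i(s)\int_{-\infty}^sp_i\cdot g-\sum_{i\le n}v_i(s)\int_s^tp_i\cdot g
\]
gives a solution of $\dot w=Jw+g$. If $|g(s)|\le e^{2\beta s}$ on $(-\infty,t]$, then $|\mathcal Gg(s)|\le C_*e^{\beta s}$ there. Let $v\in K_t$. For small $\eps$, the map $w\mapsto\eps v+\mathcal G[B(w)w]$ is a contraction of a ball of radius $O(\eps)$ in the norm $\sup_{s\le t}e^{-\beta s}|w(s)|$. Its fixed point satisfies $w=\eps v+O(\eps^2)$ uniformly on $(-\infty,t]$. Thus $\omega+w$ is an exact solution of \eqref{eq:state}, admissible for the noise level $\eps+O(\eps^2)$. Hence $\Gamma^-(t)\ge|v(t)|$.

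If some $K_t$ is unbounded, it contains a line. Then $Hv$ vanishes on $(-\infty,t]$ for some $v\ne0$, and by analyticity it vanishes on $\R$. In that case $\gamma\equiv\infty$ and we are done. So assume that all $K_t$ are bounded, and put $V(t)=-\log\vol K_t$.

\emph{Step 2: the volume removed in one window.} We claim that for $b\ge1$
\begin{equation}\label{eq:window}
V(t+b)-V(t)\le\frac{m(b+3)}{2\pi}\big(\log^+\gamma(t-2)+\log M+Cb\big)^2 .
\end{equation}
Let $I=[t,t+b]$ and $\mathcal D=\{z:\operatorname{dist}(z,I)<1\}$. For $v\in K_t\subset K_{t-2}$, the bound \eqref{eq:growth} with $s=t-2$ gives
\[
|Hv|\le W:=Me^{b+3}\max(1,\gamma(t-2))\quad\text{on }\mathcal D .
\]
The capacity of the condenser $(I,\mathcal D)$ is the least Dirichlet integral of a function equal to $0$ on $I$ and $1$ on $\partial\mathcal D$. Write it as $2\pi/\log\rho$. Testing with $\operatorname{dist}(z,I)$ bounds it by the area $2b+\pi$ of $\mathcal D$, so $\log\rho\ge\pi/(b+2)$.

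Let $\mathcal E$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. The condenser $([-1,1],\mathcal E)$ also has capacity $2\pi/\log\rho$. The Riemann maps of $\mathcal E$ and $\mathcal D$, normalized at their centers, send the two segments to symmetric real segments of the unit disc. These have equal capacity and so coincide. Hence there is a conformal map $\chi:\mathcal E\to\mathcal D$ with $\chi([-1,1])=I$. The Chebyshev coefficients $a_j(v)\in\R^m$, $j\ge0$, of $(Hv)\circ\chi$ are linear in $v$, and
\[
|a_j(v)|\le2W\rho^{-j}\quad(v\in K_t),\qquad \sup_I|Hv|\le\sum_j|a_j(v)| .
\]
Put $\alpha=\pi/(b+3)$, $\alpha'=\pi/(b+2)-\alpha$ and $h_j=(1-e^{-\alpha'})e^{-\alpha'j}$, so that $\sum h_j=1$. Since $\alpha'\ge cb^{-2}$, on $K_t$ we have
\[
|a_j|/h_j\le\tfrac13e^{L-\alpha j},\qquad L:=\log(Cb^2W).
\]
For $x\ge1$, a ball of radius $xh$ in $\R^m$ is covered by at most $(3x)^m$ closed balls of radius $h$. Apply this to each $j$ with $e^{L-\alpha j}>3$. For the other $j$ we already have $|a_j|\le h_j$. We obtain a cover of $K_t$ by compact convex subsets, on each of which every $a_j$ stays in a ball of radius $h_j$. The logarithm of their number is at most
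\[
m\sum_{j\ge0}(L-\alpha j)^+\le m\Big(L+\frac{L^2}{2\alpha}\Big)\le\frac{m(b+3)}{2\pi}(L+1)^2 .
\]
Let $P$ be the subset of largest volume. Then $\frac12(P-P)\subset K_t$, and $|a_j|\le h_j$ on $\frac12(P-P)$ for all $j$. Therefore $\frac12(P-P)\subset K_{t+b}$. The Brunn-Minkowski inequality gives $\vol\frac12(P-P)\ge\vol P$, and \eqref{eq:window} follows.

\emph{Step 3: the volume created by the flow.} By Assumption~\ref{a:reg} and Hadamard's inequality, the map $v\mapsto v(T)$ multiplies volumes in $E$ by at least $e^{\Lambda T-o(T)}$. It sends $K_T$ into a ball of radius $\gamma(T)$. Hence
\[
V(T)\ge\Lambda T-o(T)-n\log^+\gamma(T).
\]
We may assume that $\mathcal L=\liminf\langle\gamma\rangle_T$ is finite. Let $T\to\infty$ along a sequence that realizes it. Since $\gamma(T)\le Me\,\gamma(s)$ for $s\in[T-1,T]$, we have $\log^+\gamma(T)=O(\sqrt T)$ along this sequence. Integrate \eqref{eq:window} over $t\in[3,T]$. As $V$ is nondecreasing, the left side becomes at least $b(V(T)-V(3+b))$. Dividing by $bT$ and using Minkowski's inequality, we get
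\[
\ell^2\le(1+3/b)(\mathcal L+\log M+Cb)^2 .
\]
The choice $b=1+\sqrt\ell$ completes the proof.
\end{proof}

\begin{corollary}[Number of sensors]\label{c:number}
Let Assumptions~\ref{a:tau} and~\ref{a:reg} hold, and let $H\in\cH$ and $\gamma_0\ge1$. Suppose that for each small $\eps$ some filter has error at most $\gamma_0\eps$ after a finite transient, uniformly over starting times, bounded solutions of \eqref{eq:state} and noises $|\eta|\le\eps$. Then
\[
m\ \ge\ \frac{2\pi\tau\Lambda}{(L+C\sqrt L+C)^2},\qquad L=\log(2M\gamma_0).
\]
\end{corollary}
\begin{proof}
Starting the filter far enough in the past gives $R(t;\eps,0)\le2\gamma_0\eps$ for all $t$. Theorem~\ref{t:lower} then yields $\ell-C\sqrt\ell-C\le L$.
\end{proof}

Any condition that certifies such an accuracy, whether pointwise or averaged, must therefore imply this inequality between $m$ and the long-term average $\Lambda$. The next theorem shows that Theorem~\ref{t:lower} is sharp.

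\begin{theorem}[Upper bound]\label{t:upper}
Let $H_0\in\cH$ and $0<\theta\le1$. There is a random sensor $H\in\cH$ with $\sup_{\Sigma_\tau}\|H-H_0\|\le2\theta$, whose law depends only on $H_0,\theta,\tau,m,N$, with the following property. For each system \eqref{eq:state} and each trajectory satisfying Assumptions~\ref{a:tau} and~\ref{a:reg}, almost surely
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\langle\Gamma^+\rangle_T\ \le\ \ell+C\sqrt{\ell\log N}+C\log(NM/\theta).
\end{equation}
\end{theorem}

Together the two theorems show that the infimum over $\cH$ of the long-term average of either $\Gamma^-$ or $\Gamma^+$ equals
\[
(1+o(1))\sqrt{2\pi\tau\Lambda/m}\qquad\text{as }\ \ell/\log(NM)\to\infty .
\]
For the FG model with constant forcing, Lemma~\ref{l:FG} and Fubini's theorem show that one realization of $H$ serves almost every trajectory of a given invariant measure.

\subsection{Construction of the sensor}
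Put $\sT(z)=\tanh(\pi z/4)$ and $\sS(z)=1/\cosh(\pi z/4)$. On $\Sigma_1$ we have $|\sT|\le1$ and $|\sS(z)|\le\sqrt2\,\sS(\Re z)$. Let $Q=64N^2$, introduce the grid $s_i=i/Q$, $i\in\mathbb Z$, and define
\[
\Pi_i(z)=\prod_{j\le i}\sT(z-s_j),\qquad\psi_i(z)=\sS(z-s_i)\,\Pi_{i-1}(z).
\]
The products converge locally uniformly. Since $\int_\R\sS=4$, we have $\sum_i|\psi_i|\le\sqrt2(1+4Q)\le6Q$ on $\Sigma_1$.

Let $G_i$ be independent $m\times N$ standard Gaussian matrices, each conditioned on $|G_i|\le12N^2$. By Markov's inequality the discarded event has probability at most $1/(2Q)$. Set
\begin{equation}\label{eq:sensor}
H(z)=(1-\theta)H_0(z)+\sigma\sum_{i\in\mathbb Z}G_i\psi_i(z),\qquad\sigma=\frac{\theta}{5000N^4}.
\end{equation}
Then $H\in\cH$ and $\|H-H_0\|\le2\theta$. Let $\cF_t$ be generated by the $G_i$ with $s_i\le t$. We have $\psi_j(s_j)>0$, and $\psi_i(s_j)=0$ for $i>j$. So, although $H$ is analytic, its value at a grid point $s$ is $\cF_s$-measurable. All arguments below remain valid when the $G_i$ with $i\le0$ are frozen at any values with $|G_i|\le12N^2$.

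Since $-\log\sT(x)\le Ce^{-\pi x/2}$ for $x\ge1$, we can fix an integer $1\le b_0\le C\log N$ such that
\begin{equation}\label{eq:guard}
\Pi_i(s)\ge e^{-1}\qquad\text{for real }s\ge s_i+b_0 .
\end{equation}
Define
\[
\varphi(r)=\frac{r^2}{2\pi}-2\quad(0\le r\le8\pi N),\qquad\varphi(r)=4Nr\quad(r>8\pi N).
\]

\begin{lemma}[Probability of missing an error]\label{l:ball}
Let $t\ge0$ and $b>b_0$ be integers, and let $r>0$. Let $u:[t,t+b]\to\R^N$ be a deterministic function with $\sigma|u|\ge e^{r+1}$. Then
\[
\mathbb P\big(|H(s_i)u(s_i)|\le1\text{ for all }s_i\in(t,t+b]\ \big|\ \cF_t\big)\le e^{\,b-m(b-b_0)\varphi(r)} .
\]
\end{lemma}
\begin{proof}
Given $\cF_t$, the event depends on $Qb$ matrices $G_i$. Their joint density is at most $(1-\frac1{2Q})^{-Qb}\le e^b$ times the Gaussian one. At the cost of the factor $e^b$ we may take them to be Gaussian.

The identity $1-\tanh x\tanh y=\cosh(x-y)/(\cosh x\cosh y)$ gives
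\begin{equation}\label{eq:telescope}
\psi_i(s)\psi_i(s')=\big[\Pi_{i-1}(s)\Pi_{i-1}(s')-\Pi_i(s)\Pi_i(s')\big]\,\sS(s-s').
\end{equation}
Sum this over $Qt<i\le Q(t+b)$. We find that, at the grid points of $(t,t+b]$, the $m$ components of $Hu$ are conditionally independent Gaussian vectors with covariance
\begin{equation}\label{eq:cov}
\sS(s-s')\cdot\sigma^2\,\Pi_{Qt}(s)\Pi_{Qt}(s')\,\big(u(s)\cdot u(s')\big).
\end{equation}
Let $D=Q/p$ with $p$ a positive integer. Keep only the points $x_k=t+b_0+k/D$, $k\ge0$, that lie in $[t+b_0,t+b]$. Their number $q$ is at least $(b-b_0)D$. Applied to these finitely many nodes, the telescoping identity \eqref{eq:telescope} is a Cholesky factorization of $[\sS(x_k-x_l)]$. Therefore
\[
\det[\sS(x_k-x_l)]=\prod_{k<l}\sT(x_l-x_k)^2\ge\exp\Big(2qD\int_0^\infty\log\sT(x)\,dx\Big)=e^{-\pi Dq},
\]
where we used $\int_0^\infty\log\tanh x\,dx=-\pi^2/8$.

Oppenheim's inequality \cite[Section 7.8]{HJ} states that the entrywise product of positive semidefinite matrices $X$ and $Y$ has determinant at least $\det X\prod_kY_{kk}$. By \eqref{eq:guard}, the second factor in \eqref{eq:cov} has diagonal entries at least $e^{2r}$. So the covariance determinant at the points $x_k$ is at least $e^{(2r-\pi D)q}$. Bounding the Gaussian density by its maximum, each component lies in $[-1,1]^q$ with probability at most $e^{-(r-\pi D/2)q}$.

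It remains to choose $D\le r/\pi$ with $D(r-\pi D/2)\ge\varphi(r)$. For $r>8\pi N$ take $D=8N$. Otherwise take $p=\lceil\pi Q/r\rceil$. Then $0\le r/\pi-D\le(r/\pi)^2/Q\le1$, and
\[
D\Big(r-\frac{\pi D}2\Big)=\frac{r^2}{2\pi}-\frac\pi2\Big(\frac r\pi-D\Big)^2\ge\varphi(r).\qedhere
\]
\end{proof}

The next lemma excludes distant trajectories with the same output. Part (b) is needed only in Section~\ref{s:const}.

\begin{lemma}[Distinguishability]\label{l:inj}
Almost surely, the following holds for every nonzero $w$ on $[0,1]$ that either solves \eqref{eq:tangent} or solves the equation in \eqref{eq:diff} with $g=0$:
\begin{itemize}
\item[(a)] $H(s_j)w(s_j)\ne0$ for some $1\le j\le N+1$;
\item[(b)] $(\dot H+H+HJ)w$ does not vanish identically on $[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
We use a dimension count as in \cite{SYC}. In either family, $w$ depends smoothly on $x=w(0)\in\R^N\setminus\{0\}$, and it never vanishes. Freeze all matrices except $\mathbf G=(G_1,\dots,G_{N+2})$. The expressions in (a) and (b) are affine in $\mathbf G$, and we claim that their linear parts have rank at least $N+1$.

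For (a) this follows from the triangularity of $[\psi_i(s_j)]$. For (b), choose $e\in\R^N$ with $e\cdot w\ne0$ on some interval. Let the first row of $G_i$ be $c_ie^\top$, and let the other rows vanish. An element of the kernel gives a solution $\psi=\sum c_i\psi_i$ of
\[
(e\cdot w)\dot\psi+(e\cdot w+e\cdot Jw)\psi=0
\]
on that interval. The solutions form a line, and the analytic functions $\psi_i$ are linearly independent. This proves the claim.

Now let $x$ range over a small ball and $\mathbf G$ over a bounded set, and take an $h$-net of the ball with $O(h^{-N})$ points. If an expression vanishes at some $x$, it is $O(h)$ at a point of the net. By the rank bound, each point of the net confines $\mathbf G$ to a set of measure $O(h^{N+1})$. Letting $h\to0$ shows that the exceptional set is null. Countably many balls and bounded sets suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
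Identify solutions of \eqref{eq:tangent} with their values at time $0$. For $t\ge1$ we now put
\[
K_t=\{v:\ |H(s_i)v(s_i)|\le1\text{ for all }s_i\in(0,t]\},\qquad\gamma(t)=\max_{v\in K_t}|v(t)| .
\]
The set $K_t$ is $\cF_t$-measurable. By Lemma~\ref{l:inj}(a) it is almost surely a bounded symmetric convex body.

\emph{Step 1: $\Gamma^+(t)\le\gamma(t)$ for $t\ge1$.} Fix $t\ge1$ and $\kappa\le1$. Let $\eps\to0$, and let $\tilde\omega=\omega+w$ be admissible with $\delta=\kappa\eps$. These functions are uniformly bounded and uniformly Lipschitz on $[0,t]$. Each limit point is an exact solution with the same output as $\omega$, and so equals $\omega$ by Lemma~\ref{l:inj}(a). Thus $w\to0$ uniformly on $[0,t]$.

Let $v$ solve \eqref{eq:tangent} with $v(0)=w(0)$. By \eqref{eq:diff},
\[
|w-v|\le C_*(\kappa\eps+|w(0)|^2)\ \text{ on }[0,t],\qquad\text{hence}\qquad v\in\big(\eps+C_*\kappa\eps+C_*|w(0)|^2\big)K_t .
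\]
Since $K_t$ is bounded and $w(0)\to0$, this forces $w(0)=O(\eps)$. It follows that $|w(t)|/\eps\le\gamma(t)+C_*\kappa+O(\eps)$. Now let $\eps\to0$ and then $\kappa\to0$.

\emph{Step 2: a large error forces a loss of volume.} Fix an integer $b\ge2b_0$. Put $t_k=kb$, $a=b+1+\log(NM/\sigma)$, and
\[
r_k=\big\lfloor(\log\gamma(t_k)-a)^+\big\rfloor\quad(k\ge1),\qquad I_k=\log\frac{\vol K_{t_{k-1}}}{\vol K_{t_k}}\ge0\quad(k\ge2).
\]
For integers $r\ge1$, let $U_{k,r}$ be the deterministic set of solutions with $\sigma|v|\ge e^{r+1}$ on $[t_{k-1},t_k]$. Let $U_{k,0}$ be the whole space. We claim that
\begin{equation}\label{eq:eighth}
\vol(K_{t_k}\cap U_{k,r_k})\ge\tfrac18\vol K_{t_k}.
\end{equation}
To see this, let $v^*\in K_{t_k}$ attain $\gamma(t_k)$. Consider the points $\frac1Nv^*+(1-\frac1N)v$, where $v\in K_{t_k}$ and $v(t_k)\cdot v^*(t_k)\ge0$. They lie in $K_{t_k}$ and fill the fraction $\frac12(1-\frac1N)^N\ge\frac18$ of its volume. Each has norm at least $\gamma(t_k)/N$ at time $t_k$. By \eqref{eq:growth} it has norm at least $\gamma(t_k)/(NMe^b)$ on $[t_{k-1},t_k]$. If $r_k\ge1$, this is at least $e^{r_k+1}/\sigma$, which proves \eqref{eq:eighth}.

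The level $r_k$ is random, so we treat all levels together. Put
\[
X_k=\sum_{r\ge0}e^{\,m(b-b_0)\varphi(r)-b-r}\,\frac{\vol(K_{t_k}\cap U_{k,r})}{\vol K_{t_{k-1}}},\qquad\xi_k=\log^+X_k .
\]
The term with $r=0$ is at most one. For $r\ge1$, integrate the bound of Lemma~\ref{l:ball} over $K_{t_{k-1}}\cap U_{k,r}$. This gives $\mathbb E(X_k\mid\cF_{t_{k-1}})\le\sum_r e^{-r}\le2$. Hence the conditional fourth moments of $\xi_k$ are bounded by an absolute constant. Since $\xi_k$ is $\cF_{t_k}$-measurable, the strong law for martingale differences gives
\begin{equation}\label{eq:xi}
\limsup_{j\to\infty}\frac1j\sum_{k=2}^j\xi_k^2\le C\qquad\text{almost surely.}
\end{equation}
Keeping only the term $r=r_k$ in $X_k$ and using \eqref{eq:eighth}, we obtain
\begin{equation}\label{eq:key}
m(b-b_0)\varphi(r_k)\le I_k+r_k+b+3+\xi_k .
\end{equation}

\emph{Step 3: bounds on the loss of volume.} Since $\|H\|\le1$, the body $K_T$ contains the convex hull of the points $\pm v_i/\max_{[0,T]}|v_i|$. By Assumption~\ref{a:reg} its volume is at least $e^{-\Lambda T-o(T)}$. Also, by \eqref{eq:growth}, $K_{t_k}$ contains $K_{t_{k-1}}$ shrunk by the factor $Me^b\max(1,\gamma(t_{k-1}))$. Therefore
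\begin{equation}\label{eq:budget}
\limsup_{j\to\infty}\frac1j\sum_{k=2}^jI_k\le\Lambda b,\qquad\qquad I_k\le N(r_{k-1}+2a).
\end{equation}

\emph{Step 4: averaging.} Write $r_k=x_k+y_k$, where $x_k=r_k$ if $r_k>8\pi N$ and $x_k=0$ otherwise. Let $\bar x$ and $\bar y$ be the upper limits of the root mean squares of these two sequences.

If $x_k>0$, then \eqref{eq:key} and the second bound in \eqref{eq:budget} give $x_k\le r_{k-1}/3+a+\xi_k$. In that case we also have $r_{k-1}\le x_{k-1}+x_k$. Hence $x_k\le\frac12x_{k-1}+\frac32(a+\xi_k)$ for all $k\ge2$, and \eqref{eq:xi} yields $\bar x\le Ca$.

Inequality \eqref{eq:key} remains true with $y_k$ in place of $r_k$, because $\varphi(0)<0$. Average it and use \eqref{eq:xi}, the first bound in \eqref{eq:budget}, and $b\ge2b_0$. The result is
\[
\bar y^2\le\frac{b}{b-b_0}\,\ell^2+C\bar y+C,\qquad\text{so}\qquad\bar y\le(1+b_0/b)\,\ell+C .
\]
Finally, $\log^+\gamma(t)\le r_k+2a$ for $t\in[t_k,t_{k+1}]$, and $\gamma$ is bounded on $[1,t_1]$. With Step 1 this gives
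\[
\limsup_{T\to\infty}\langle\Gamma^+\rangle_T\le\limsup_{T\to\infty}\langle\gamma\rangle_T\le\ell+\frac{b_0\ell}{b}+Cb+C\log(NM/\theta).
\]
Take $b=2b_0+\lceil\sqrt{b_0\ell}\,\rceil$. The sensor \eqref{eq:sensor} does not depend on this choice.
\end{proof}

\subsection{Constant sensors}\label{s:const}
One might expect a stronger lower bound for constant $H$, as in the time-invariant case. No such bound holds for bilinear systems in general, because the bilinear term can perform the modulation itself.

\begin{theorem}[Sharpness for constant sensors]\label{t:const}
Let Assumptions~\ref{a:tau} and~\ref{a:reg} hold, and let $\omega$ be bounded on $\Sigma_\tau$. Then there is a system of the form \eqref{eq:state} in dimension $N+mN+m$, with time-dependent forcing, and a trajectory of it with the following properties. It satisfies both assumptions, with the same $\tau$, the same positive exponents, and $CM$ in place of $M$. The constant sensor that reads its last $m$ coordinates satisfies \eqref{eq:upper} with $\theta=1$.
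\end{theorem}
\begin{proof}
Let $G$ be a typical realization of \eqref{eq:sensor} with $\theta=1$ and with $G_i=0$ for $i\le0$. Then $G(0)=0$. Let $\gamma$ be the corresponding function from the proof of Theorem~\ref{t:upper}. Choose $c_0>0$ with $c_0\max(\rho_0,\sup_{\Sigma_1}|\omega|)\le\frac14$. Append to \eqref{eq:state} the equations
\[
\dot Z=-Z-c_0\,\zeta\omega^\top+f_Z,\qquad\dot\zeta=-\zeta+c_0Z\omega+f_\zeta,\qquad Z\in\R^{m\times N},\quad\zeta\in\R^m .
\]
The new bilinear terms are skew-symmetric in $(Z,\zeta)$. Define $f_Z$ and $f_\zeta$ so that the reference trajectory is given by $\zeta=0$ and $c_0Z=\dot G+G+GJ$. These forcings are bounded, by Cauchy's estimates.

Consider a second trajectory $(\tilde\omega,Z+Y,\zeta)$, with $\tilde\omega=\omega+w$ and forcing error $(g,g_Z,g_\zeta)$. Put $p=\zeta-Gw$. A direct computation from \eqref{eq:diff} gives
\begin{equation}\label{eq:mixer}
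\begin{aligned}
\dot Y&=-Y-c_0(p+Gw)\tilde\omega^\top+g_Z,\\
\dot p&=-p+c_0Y\tilde\omega-GB(w)w+g_\zeta-Gg .
\end{aligned}
\end{equation}

\emph{The assumptions.} The change of variables $(w,Y,\zeta)\mapsto(w,Y,p)$ has determinant one. It and its inverse have norm at most $2$ on $\Sigma_1$. In the new variables the tangent equation consists of \eqref{eq:tangent} and an equation
\[
\dot q=(-I+\Omega)q+\Theta v\qquad\text{for }q=(Y,p).
\]
Here $\|\Omega\|,\|\Theta\|\le\frac14$ on $\Sigma_1$, and $\Omega$ is skew-symmetric on $\R$. Along the path used in Lemma~\ref{l:FG} we have $\frac d{dr}|q|\le-\frac14|q|+\frac14|v|$. This gives \eqref{eq:growth} with the constant $CM$.

On $\R$, the propagator of $-I+\Omega$ is $e^{-(t-s)}$ times an orthogonal matrix. Lift each $v_i$ by variation of constants, integrating from $-\infty$, $0$ or $+\infty$ according as $\lambda_i>-1$, $\lambda_i=-1$ or $\lambda_i<-1$. The lift has exponent $\lambda_i$ in both time directions. Adding a basis of the solutions with $v=0$ proves Assumption~\ref{a:reg}, and all new exponents equal $-1$.

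\emph{The amplification.} Let the second trajectory be admissible at a time $t\ge1$, with $\delta=\kappa\eps$ and $\kappa,\eps\le1$. Then $|\zeta|\le\eps$, and the first line of \eqref{eq:mixer} gives $|Y|\le2\eps$. Let $\eps\to0$. The integrated equation for $\zeta$ shows that each limit point of $w$ satisfies $Zw=0$ on $[0,t]$. By Lemma~\ref{l:inj}(b), $w\to0$ uniformly on $[0,t]$. Since $|p(0)|=|\zeta(0)|\le\eps$, the second line of \eqref{eq:mixer} gives
\[
|Gw|\le4\eps+C_*\sup_{[0,t]}|w|^2\qquad\text{on }[0,t].
\]
The comparison with a tangent solution in Step 1 of the previous proof now yields $|w(t)|/\eps\le4\gamma(t)+C_*\kappa+O(\eps)$. Hence the enlarged system has $\Gamma^+\le4\gamma+3$, and the bound on $\langle\gamma\rangle_T$ finishes the proof.
\end{proof}

\subsection{Kolmogorov flow}\label{s:kolm}
We now show that the regime $\ell\gg\log(NM)$ occurs for the type of forcing considered in \cite{FTZ}. Take the FG model with the equilibrium
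\[
u_\omega=(\nu\mathsf R\,d\sin(dy),\,0),\qquad\omega=-\nu\mathsf R\,d^2\cos(dy),\qquad f=\nu d^2\omega .
\]
Here $d$ is an integer and $\mathsf R$ is the Reynolds number at the forcing scale.

\begin{corollary}[Kolmogorov forcing]\label{c:kolm}
Let $\mathsf R\ge24$, $d\ge20$ and $k_{\max}\ge2d$. This equilibrium satisfies Assumption~\ref{a:tau} with $\tau=c/(\nu\mathsf R^2d^2)$ and $M=2d$. With constants $c_1,C_1>0$ depending only on $\mathsf R$, we have $c_1d^2\le\tau\Lambda\le C_1d^2$, and
\begin{align*}
\liminf_{T\to\infty}\langle\Gamma^-\rangle_T&\ge c_1\,d/\sqrt m-C_1\log d&&\text{for every }H\in\cH,\\
\limsup_{T\to\infty}\langle\Gamma^+\rangle_T&\le C_1\,d/\sqrt m+C_1\log k_{\max}&&\text{for some }H\in\cH .
\end{align*}
\end{corollary}
\begin{proof}
Along rays with $|\vartheta|\le\pi/4$, the energy and enstrophy estimates for \eqref{eq:tangent} read
\begin{align*}
\tfrac12\tfrac d{dr}|u_v|^2&\le-\tfrac\nu{\sqrt2}|\nabla u_v|^2+2\nu\mathsf Rd\,|u_v|\,|\nabla u_v|,\\
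\tfrac12\tfrac d{dr}|v|^2&\le-\tfrac\nu{\sqrt2}|\nabla v|^2+\nu\mathsf Rd\,(|v|+d|u_v|)\,|\nabla v| .
\end{align*}
So the norm $(|v|^2+d^2|u_v|^2)^{1/2}$ grows at a rate of at most $C\nu\mathsf R^2d^2$. It lies between $|v|$ and $2d|v|$, which proves \eqref{eq:growth}.

In the energy inner product, the first estimate bounds the symmetric part of $J$ by $\frac\nu2\Delta+C\nu\mathsf R^2d^2$. Since $\Lambda$ is the trace of $J$ on its unstable subspace,
\[
\Lambda\le\sum_k\big(C\nu\mathsf R^2d^2-\nu|k|^2/2\big)^+\le C\nu\mathsf R^4d^4 .
\]

For the lower bound on $\Lambda$ we use the continued fractions of Meshalkin and Sinai \cite{MS}, in the manner of \cite{Liu}. Take integers $p\in[d/2,3d/5]$ and $|q|\le d/20$. There are at least $cd^2$ such pairs. The retained wave vectors $k_j=(p,q+jd)$ span a complex invariant subspace of $J$, and different pairs give disjoint sets of wave vectors. In the time unit $(\nu d^2)^{-1}$, the Fourier coefficients on this subspace obey
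\[
\dot c_j=-\frac{|k_j|^2}{d^2}c_j+h(\beta_{j+1}c_{j+1}-\beta_{j-1}c_{j-1}),\qquad\beta_j=1-\frac{d^2}{|k_j|^2},\qquad h=\frac{\mathsf Rp}{2d}\ge6 .
\]
The indices $0,\pm1$ are retained. We have $\beta_0\le-1$, and $\frac18\le\beta_j<1$ for $j\ne0$.

For $\lambda\ge1$ put $a_j=\lambda+|k_j|^2/d^2$. Eliminating the unknowns from both ends of the chain shows that $\lambda$ is an eigenvalue if
\[
P_0(\lambda):=a_0+h^2\beta_0\Big(\frac{\beta_1}{P_1}+\frac{\beta_{-1}}{P_{-1}}\Big)=0 .
\]
Here $P_j=a_j+h^2\beta_j\beta_{j+1}/P_{j+1}\ge a_j$ for $j\ge1$, with the fraction omitted at the end of the chain. The definition for $j\le-1$ is symmetric.

At $\lambda=1$ we have $a_0\le\frac32$, $a_{\pm1}\le\frac52$ and $a_{\pm2}\ge5$. Since $h^2\beta_{\pm1}\ge\frac92$, we get
\[
P_{\pm1}\le\tfrac52+\tfrac15h^2\beta_{\pm1}<h^2\beta_{\pm1}.
\]
Thus $P_0(1)<\frac32-2<0$, while $P_0$ is continuous and tends to $+\infty$. So each chain has an eigenvalue larger than $\nu d^2$ in the original units, and $\Lambda\ge c\nu d^4$. Theorems~\ref{t:lower} and~\ref{t:upper} give the remaining claims.
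\end{proof}

In particular, for fixed $\mathsf R\ge24$, an amplification that is polynomial in $d$ requires at least a constant times $d^2/\log^2d$ sensors from $\cH$. This holds for every filter and every truncation $k_{\max}\ge2d$.

\section{Conclusion}
For regular, time-analytic trajectories of bilinear systems, the best noise amplification with $m$ analytic sensors is governed to leading order by the single number $\tau\Lambda/m$, once this number is large compared with $\log^2(NM)$. This gives a quantitative answer to the question in \cite{FTZ} about Lyapunov exponents and long-term averages.

Several problems remain open. We have not shown that constant sensors attain \eqref{eq:law} in the FG model itself. The upper bound is a small-noise limit with negligible forcing error, and it contains $\log N$, so it does not pass directly to the partial differential equation. It is attained by the minimax filter, and it would be useful to know whether a filter with a Riccati gain does as well.

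\begin{thebibliography}{99}
\small
\bibitem{AGKLS} F. Aurzada, F. Gao, T. K\"uhn, W. V. Li and Q.-M. Shao, Small deviations for a family of smooth Gaussian processes, J. Theoret. Probab. 26 (2013).
\bibitem{AOT} A. Azouani, E. Olson and E. S. Titi, Continuous data assimilation using general interpolant observables, J. Nonlinear Sci. 24 (2014).
\bibitem{Baranowski} J. Baranowski, Beyond observability: sharp sample bounds for minimax state reconstruction, arXiv:2610.26326.
\bibitem{BT} B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017).
\bibitem{Bocquet} M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien and C. K. R. T. Jones, Degenerate Kalman filter error covariances and their convergence onto the unstable subspace, SIAM/ASA J. Uncertain. Quantif. 5 (2017).
\bibitem{CEFG} M. Casdagli, S. Eubank, J. D. Farmer and J. Gibson, State space reconstruction in the presence of noise, Physica D 51 (1991).
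\bibitem{CCL} Y. Chen, A. Carrassi and V. Lucarini, Inferring the instability of a dynamical system from the skill of data assimilation exercises, arXiv:2107.02767.
\bibitem{CF} P. Constantin and C. Foias, Navier-Stokes Equations, University of Chicago Press, 1988.
\bibitem{FTZ} J. Frank, T. Tchrakian and S. Zhuk, Exponentially convergent data assimilation algorithm for Navier-Stokes equations, Proc. American Control Conference, 2017; arXiv:1712.08833.
\bibitem{FZ} J. Frank and S. Zhuk, A detectability criterion and data assimilation for non-linear differential equations, arXiv:1711.05039.
\bibitem{HT} N. Hale and L. N. Trefethen, New quadrature formulas from conformal maps, SIAM J. Numer. Anal. 46 (2008).
\bibitem{HJ} R. A. Horn and C. R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.
\bibitem{KKZ} V. Kalantarov, A. Kostianko and S. Zelik, Determining functionals and finite-dimensional reduction for dissipative PDEs revisited, arXiv:2111.04125.
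\bibitem{Kawan} C. Kawan, Exponential state estimation, entropy and Lyapunov exponents, arXiv:1605.03210.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\eps$-entropy and $\eps$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).
\bibitem{Li} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan and S. Jin, How much sensing information is needed to control an unstable linear system?, arXiv:2606.31396.
\bibitem{Liu} V. X. Liu, A sharp lower bound for the Hausdorff dimension of the global attractors of the 2D Navier-Stokes equations, Comm. Math. Phys. 158 (1993).
\bibitem{MP} A. Matveev and A. Pogromsky, Observation of nonlinear systems via finite capacity channels: constructive data rate limits, Automatica 70 (2016).
\bibitem{MS} L. D. Meshalkin and Ya. G. Sinai, Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid, J. Appl. Math. Mech. 25 (1961).
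\bibitem{Os} V. I. Oseledets, A multiplicative ergodic theorem, Trans. Moscow Math. Soc. 19 (1968).
\bibitem{PZB} F. Pasqualetti, S. Zampieri and F. Bullo, Controllability metrics, limitations and algorithms for complex networks, IEEE Trans. Control Netw. Syst. 1 (2014).
\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, Embedology, J. Stat. Phys. 65 (1991).
\bibitem{ZZF} S. Zhuk, M. Zayats and E. Fridman, Detectability and global observer design for 2D Navier-Stokes equations with uncertain inputs, arXiv:2110.07738.
\end{thebibliography}

\end{document}
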